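# On the Limits of Single Hidden Layer Rectifier Networks for Low Resolution Class Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many units a single hidden layer rectifier network needs to approximate a fixed piecewise linear (PWL) class boundary with classification error $\epsilon$. An, Bennamoun and Boussaid (2017) bound this number from below through the *boundary resolution*, that is, the number of facets. For a fixed PWL boundary their method gives a constant. We show that the true number can be unbounded. For $d\ge3$, the class $\{x_1x_2\cdots x_d>0\}$, whose boundary consists of $d$ hyperplanes, requires $\Omega(\log^{d-1}(1/\epsilon))$ units when $d$ is odd and $\Omega(\log^{d-2}(1/\epsilon))$ units when $d$ is even, whatever the weights. These bounds are tight for $d=3,4$, and tight up to a factor $\log\log(1/\epsilon)$ for all $d$. Two hidden layers achieve every positive error with $3d$ units. We also prove that every PWL boundary can be approximated with polylogarithmically many units in one hidden layer, and that our example has the largest possible exponent in odd dimensions. Finally, we show that unbounded growth already occurs in the plane, so that no function of the number of edges bounds the number of units needed for a simple polygon.

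## 1. Introduction

Networks with one hidden layer are universal approximators (Hornik et al., 1989), but they can require many more units than deeper networks. Most results of this kind concern the values of a function. A classifier only has to produce the correct sign, and this freedom makes lower bounds harder to prove.

An et al. (2017) proposed to work with the class boundary itself. They showed that the boundary generated by $m$ units in one hidden layer has at most $\sum_{k=0}^d\binom mk$ facets, and compared this with the number of facets needed to approximate a sphere. On this account, a boundary is hard for a shallow network because its resolution is high.

This paper asks how far their lower bound can be improved when the resolution is low and fixed. Write $L=\ln(1/\epsilon)$, and let

$$
\kappa=\begin{cases}d-1,& d\text{ odd},\\ d-2,& d\text{ even}.\end{cases}
$$

Our contributions are the following.

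i) **A lower bound that grows at fixed resolution** (Sec. 4). For $d\ge 3$, the class $A_d=\{\mathbf x:x_1\cdots x_d>0\}$ requires $\Omega(L^\kappa)$ units under the uniform distribution on $[-1,1]^d$.

ii) **Upper bounds that show how large the improvement can be** (Sec. 5). The class $A_d$ can be approximated with $O(L^\kappa\ln L)$ units, and with $O(L^2)$ units when $d=3,4$. Every PWL boundary in $\mathbb R^d$ can be approximated with $O(L^{2\lfloor d/2\rfloor}\ln L)$ units.

iii) **A planar example** (Sec. 6). A boundary made of 58 lines requires $\Omega(\ln L)$ units. Consequently, simple polygons with a bounded number of edges can require arbitrarily many units.

iv) **An unbounded separation between one and two hidden layers for classification** (Sec. 7). With two hidden layers, the number of units needed for $A_d$ or for these polygons does not depend on the accuracy.

Section 2 reviews earlier results and Section 3 fixes the notation. Sections 4 to 7 prove the four contributions in order, and Section 8 lists what remains open.

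## 2. Related Work

Eldan and Shamir (2016) and Safran and Shamir (2017) proved exponential separations between one and two hidden layers, and Safran (2026) obtained an exponential depth hierarchy. Mukherjee and Basu (2017) showed that one hidden layer cannot compute $\max(0,x_1,x_2)$, and Safran et al. (2024) bounded the width needed to approximate the maximum. These results concern real-valued outputs and need not transfer to classifiers. For instance, $\max(0,x_1,x_2)$ is positive exactly where $\max(0,x_1)+\max(0,x_2)$ is.

The closest works are those on class boundaries. Telgarsky (2015) obtained lower bounds on the classification error by counting linear pieces along a line. An et al. (2017) counted boundary facets, and Piwek et al. (2023) gave exact counts of boundary pieces. Such counts are finite for a fixed PWL target, so they cannot show growth as $\epsilon\to0$. Gibson and Cowan (1990) studied which regions can be classified exactly by one hidden layer of threshold units. However, the failure of exact representation does not by itself imply that approximation is expensive, since the weights may diverge while the number of units stays fixed. We are not aware of an earlier unbounded lower bound for a fixed PWL boundary and rectifier units with arbitrary weights, or of a polylogarithmic upper bound for all PWL boundaries.

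Several of our tools have precedents. Symmetrising a classifier for parity goes back to Minsky and Papert (1969). Lin et al. (2017) used alternating sums to approximate $x_1\cdots x_d$ arbitrarily well with $2^d$ *smooth* units, so our lower bound depends on the activation being piecewise linear. The case $k=3$ of Lemma 4 is an area computation of Passare (2008). The sampling in Lemma 5 is an elementary form of the relative approximation bounds of learning theory (Li et al., 2001).

## 3. The Cost of a PWL Class Boundary

Following An et al. (2017), let $\mathcal{SHL}(d,m)$ be the set of functions on $\mathbb R^d$ computed by one hidden layer of $m$ rectifier units and an affine output. Since $\max(0,t)=(t+|t|)/2$, each such function has the form

$$
f(\mathbf x)=h(\mathbf x)+\sum_{j=1}^m c_j\,|\mathbf w_j^T\mathbf x+b_j| \tag{1}
$$

with $h$ affine. Our lower bounds hold for all functions of the form (1). A pattern is classified as positive if $f(\mathbf x)>0$ and as negative otherwise.

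A class $A$ has a *PWL boundary* if it is a Boolean combination of finitely many half-spaces. The patterns are uniformly distributed on a cube $Q$, which is $[-1,1]^d$ except in Section 6. We denote by $N(A,\epsilon)$ the least $m$ for which some $f\in\mathcal{SHL}(d,m)$ misclassifies at most a fraction $\epsilon$ of $Q$. Asymptotic statements refer to $\epsilon\to0$ with $A$ and $d$ fixed.

For $\mathbf s\in\{\pm1\}^k$ we write $[\mathbf s]=s_1\cdots s_k$, and we set $\operatorname{sgn}0=0$.

## 4. Required Number of Units in High Dimensional Spaces

In this section we show that, in logarithmic coordinates, each unit can help to classify $A_d$ only on a small set. We first bound the volume of a certain cone, and then relate this cone to a single unit.

### 4.1 A Cone of Finite Logarithmic Volume

Let $T\subset(0,\infty)^k$ be invariant under positive scaling. Fix one coordinate at any positive value, and let $\nu(T)$ be the Lebesgue measure of the resulting slice of $T$ in the logarithms of the other $k-1$ coordinates. This number does not depend on the chosen coordinate or value, because the changes of variables are affine with determinant $\pm1$. Define

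$$
T_k(\beta)=\Big\{\mathbf a\in(0,\infty)^k:\ |\mathbf s^T\mathbf a|\le\beta\min_i a_i\ \text{ for some }\mathbf s\in\{\pm1\}^k\Big\}.
$$

**Lemma 1.** *For $k\ge2$ and $\beta>0$, we have $\nu(T_k(\beta))\le\beta\,2^k\,k!$.*

**Proof:** There are $k(k-1)$ choices for the indices $p$ and $q$ of a largest and a smallest coordinate. Normalise $a_q=1$, and write the other $k-2$ coordinates as $e^{u_i}$ with $u_i\ge0$. Let $u=\max_i u_i$, or $u=0$ if $k=2$.

Given these coordinates, $a_p$ lies in one of $2^{k-1}$ intervals of length $2\beta$, and $a_p\ge e^u$. The possible values of $\ln a_p$ therefore have measure at most $2^k\beta e^{-u}$. The integral of $e^{-u}$ over $[0,\infty)^{k-2}$ is $(k-2)!$, and multiplying by $k(k-1)$ gives the bound. ∎

### 4.2 Alternating Sums over Reflections

For $\mathbf x\in(0,1]^d$, let

$$
Df(\mathbf x)=\sum_{\mathbf s\in\{\pm1\}^d}[\mathbf s]\,f(s_1x_1,\dots,s_dx_d).
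$$

If all $2^d$ reflections of $\mathbf x$ are classified correctly with respect to $A_d$, then every term is nonnegative and some are positive, so $Df(\mathbf x)>0$. Also, $Dh=0$ for every affine $h$ when $d\ge2$.

**Lemma 2.** *Let $d\ge3$, $L\ge1$ and $g(\mathbf x)=|\mathbf w^T\mathbf x+b|$. The set of $\mathbf u\in[0,L]^d$ with $Dg(e^{-u_1},\dots,e^{-u_d})\ne0$ has volume at most*

$$
3(d+1)\,2^d\,d!\;L^{d-\kappa}.
$$

**Proof:** We may assume $b\ge0$. If some $w_i=0$ then $Dg=0$, so assume that all $w_i\neq0$. For $\mathbf a\in(0,\infty)^k$, put

$$
E_k(\mathbf a,b)=\sum_{\mathbf s\in\{\pm1\}^k}[\mathbf s]\,|b+\mathbf s^T\mathbf a|.
$$

Then $Dg=\pm E_d(\mathbf a,b)$, where $a_i=|w_i|e^{-u_i}$. The map from $\mathbf u$ to $(\ln a_i)_i$ preserves volume.

Let $a_p\le a_q$ be the two smallest coordinates of $\mathbf a$. If $E_k(\mathbf a,b)\ne0$, then

$$
\Big|\,b+\sum_{i\ne p,q}s_ia_i\Big|<2a_q\quad\text{for some signs }s_i. \tag{2}
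$$

Indeed, otherwise $|b+\mathbf s^T\mathbf a|$ is an affine function of $(s_p,s_q)$ for each choice of the other signs. Multiplying by $s_ps_q$ and summing over these two signs then gives zero.

*Even $d$.* Suppose that $E_d(\mathbf a,b)\ne0$. There are $d$ choices of $p$, and two cases for each.

- If $b\le a_q$, then (2) gives $(a_i)_{i\ne p}\in T_{d-1}(4)$. We integrate over $u_p$ and one further coordinate, each of which has range $L$. This case has volume at most $L^2\nu(T_{d-1}(4))$.
- If $b>a_q$, then (2) gives $((a_i)_{i\ne p},b)\in T_d(3)$. Since $b$ is fixed, this case has volume at most $L\,\nu(T_d(3))$.

By Lemma 1, the total is at most $2^dd!\,(2L^2+3dL)\le3(d+1)2^dd!\,L^2$.

*Odd $d$.* Replacing $\mathbf s$ by $-\mathbf s$ shows that $E_d(\mathbf a,-b)=-E_d(\mathbf a,b)$. Hence $Dg=0$ if $b=0$. If $b>0$, then

$$
E_{d+1}\big((\mathbf a,b),0\big)=E_d(\mathbf a,b)-E_d(\mathbf a,-b)=2E_d(\mathbf a,b).
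$$

When this is nonzero, we apply (2) to the vector $(\mathbf a,b)$ with zero bias. It shows that deleting the smallest coordinate of $(\mathbf a,b)$ leaves a vector in $T_d(3)$.

If the deleted coordinate is $a_p$, we fix $u_p$. If it is $b$, we fix $u_1$. In both cases the remaining coordinates of $\mathbf u$ range over a set of measure at most $\nu(T_d(3))$. The total volume is therefore at most $(d+1)L\cdot3\cdot2^dd!$. ∎

We can now estimate the required number of units. Let $L=\ln(1/\epsilon)\ge4d$, and let $f$ have the form (1) with

$$
m\le\frac{L^\kappa}{6(d+1)\,2^d\,(d!)^2}.
$$

The simplex $\{\mathbf u\ge0:\sum_iu_i\le L\}$ has volume $L^d/d!$. By Lemma 2, the $m$ units together have nonzero alternating sums on at most half of it. Thus $Df=0$ on a subset of volume at least $L^d/(2\,d!)$.

On the simplex, the map $x_i=e^{-u_i}$ has Jacobian at least $e^{-L}=\epsilon$ in absolute value. Every $\mathbf x$ with $Df(\mathbf x)=0$ has a misclassified reflection. Since $L^d\ge4^dd!$, the error of $f$ is at least

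$$
2^{-d}\cdot\epsilon\cdot\frac{L^d}{2\,d!}\ \ge\ 2^{d-1}\epsilon\ >\ \epsilon.
$$

This proves the main result of the section.

**Theorem 3.** *For $d\ge3$ and $0<\epsilon\le e^{-4d}$,*

$$
N(A_d,\epsilon)>\frac{\ln^\kappa(1/\epsilon)}{6(d+1)\,2^d\,(d!)^2}.
$$

## 5. Approximation of General PWL Boundaries

This section shows that the exponent in Theorem 3 cannot be increased. We first approximate a product of signs by a sum of signs, and then convert the signs into rectifier units.

### 5.1 Products of Signs

For odd $k\ge3$, define

$$
\Phi(\mathbf t)=\sum_{\mathbf s\in\{\pm1\}^k}[\mathbf s]\operatorname{sgn}(\mathbf s^T\mathbf t),
\qquad
\varphi(\mathbf u)=\Phi(e^{u_1},\dots,e^{u_{k-1}},1).
$$

The function $\Phi$ is odd in each coordinate, invariant under positive scaling, and bounded by $2^k$ in absolute value.

**Lemma 4.** *The function $\varphi$ is integrable on $\mathbb R^{k-1}$, and*

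$$
\gamma:=\int\varphi=2(-1)^{(k-1)/2}\pi^{k-1}\ne0.
$$

**Proof:** Let $\mathbf a\in(0,\infty)^k$ have smallest coordinate $a_q$. If $|\sum_{i\ne q}s_ia_i|>a_q$ for all signs, then summing over $s_q$ gives $\Phi(\mathbf a)=0$. Hence $\Phi(\mathbf a)\neq 0$ implies $\mathbf a\in T_k(2)$, and $\varphi$ is integrable by Lemma 1.

Put $\sigma=(-1)^{(k-1)/2}$. We use the identities

$$
\operatorname{sgn}y=\frac2\pi\int_0^\infty\frac{\sin\xi y}{\xi}\,d\xi,
\qquad
\sum_{\mathbf s}[\mathbf s]\sin(\xi\,\mathbf s^T\mathbf a)=\sigma2^k\prod_{i=1}^k\sin\xi a_i.
$$

They give

$$
\Phi(\mathbf a)=\frac{\sigma2^{k+1}}{\pi}\int_0^\infty\prod_{i=1}^k\sin(\xi a_i)\,\frac{d\xi}{\xi}, \tag{3}
$$

and the partial integrals in (3) are bounded uniformly in $\mathbf a$.

Set $a_k=1$. For $0<\delta<1$, integrate each other $a_i$ against the finite measure $(e^{-\delta a}-e^{-a/\delta})\,da/a$ on $(0,\infty)$. The sine transform of this measure is

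$$
\psi_\delta(\xi)=\arctan(\xi/\delta)-\arctan(\delta\xi).
$$

By bounded convergence and Fubini's theorem, the right side of (3) becomes

$$
\frac{\sigma2^{k+1}}{\pi}\int_0^\infty\psi_\delta(\xi)^{k-1}\,\frac{\sin\xi}{\xi}\,d\xi. \tag{4}
$$

As $\delta\to0$, the left side tends to $\int\varphi$ by dominated convergence. The functions $\psi_\delta^{k-1}$ tend pointwise to $(\pi/2)^{k-1}$, and their sizes and total variations are uniformly bounded. Integration by parts therefore bounds the part of (4) over $[R,\infty)$ by $O(1/R)$, uniformly in $\delta$. It follows that (4) tends to $(\sigma2^{k+1}/\pi)(\pi/2)^k=2\sigma\pi^{k-1}$. ∎

We call a function $\operatorname{sgn}h$ with $h$ affine a *sign unit*.

**Lemma 5.** *Fix an odd $k$, a number $0<\eta<1$, and nonzero affine functions $h_1,\dots,h_k$ on $\mathbb R^d$, some of which may be constant. Let $\chi=\prod_i\operatorname{sgn}h_i$. For all small $\epsilon$, there is a linear combination $F$ of $O(L^{k-1}\ln L)$ sign units such that $|F-\chi|\le\eta$ outside a fraction $\epsilon$ of $Q$.*

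**Proof:** The case $k=1$ is trivial, so let $k\ge3$. Below, $c$ and $C$ denote positive constants independent of $\epsilon$.

Put $u_i(\mathbf x)=\ln|h_i(\mathbf x)/h_k(\mathbf x)|$ for $i<k$. Each $h_i$ is bounded on $Q$, and $|h_i|<\epsilon^{3/2}$ on a fraction $O(\epsilon^{3/2})$ of $Q$. After discarding a fraction $\epsilon/2$ of $Q$, we may therefore assume that $\|\mathbf u(\mathbf x)\|_\infty\le2L$.

Let $\boldsymbol\lambda$ be uniform on $[-3L,3L]^{k-1}$, a cube of volume $V=(6L)^{k-1}$, and define

$$
Z_{\boldsymbol\lambda}(\mathbf x)=\frac V\gamma\,\Phi\big(e^{\lambda_1}h_1(\mathbf x),\dots,e^{\lambda_{k-1}}h_{k-1}(\mathbf x),h_k(\mathbf x)\big)
=\frac V\gamma\,\chi(\mathbf x)\,\varphi\big(\mathbf u(\mathbf x)+\boldsymbol\lambda\big).
$$

This is a combination of $2^k$ sign units. The range of $\mathbf u(\mathbf x)+\boldsymbol\lambda$ contains $[-L,L]^{k-1}$. For large $L$, Lemma 4 thus gives

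$$
|\mathbb E Z_{\boldsymbol\lambda}(\mathbf x)-\chi(\mathbf x)|\le\eta/3,\qquad
\mathbb E|Z_{\boldsymbol\lambda}(\mathbf x)|\le C,\qquad
|Z_{\boldsymbol\lambda}(\mathbf x)|\le CV.
$$

We sample twice. First, draw $M=\lceil V^2L^2\rceil$ independent values of $\boldsymbol\lambda$. For each $\mathbf x$, Hoeffding's inequality shows that the sample means of $Z_{\boldsymbol\lambda}(\mathbf x)$ and $|Z_{\boldsymbol\lambda}(\mathbf x)|$ are within $\eta/3$ of their expectations, except with probability $4e^{-cL^2}\le\epsilon/2$. By Fubini's theorem, we can fix a sample for which the exceptional patterns form at most a fraction $\epsilon/2$ of $Q$. We discard these too.

The sample involves $2^kM$ affine functions, which have $O(M^d)$ sign patterns on $\mathbb R^d$. Hence the list of the $M$ numbers $Z_{\boldsymbol\lambda}(\mathbf x)$ takes at most $L^C$ values as $\mathbf x$ varies. For a pattern that has not been discarded, the entries of this list have size at most $CV$ and mean absolute value $O(1)$. Their mean square is therefore $O(V)$.

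Second, draw $M'$ members of the sample with replacement, and let $F$ be the average of the corresponding $Z_{\boldsymbol\lambda}$. For each of the above lists, Bernstein's inequality bounds the probability of a further deviation of $\eta/3$ by $2e^{-cM'/V}$. If $M'$ is a large constant times $V\ln L$, a union bound shows that some choice works for all the lists. Then $|F-\chi|\le\eta$ at every pattern that has not been discarded. ∎

### 5.2 Construction of the Networks

For real numbers $y$ and $z$, and all sufficiently small $\delta>0$,

$$
z\operatorname{sgn}y=\frac{|y+\delta z|-|y-\delta z|}{2\delta}. \tag{5}
$$

Thus a sign unit, or a sign unit multiplied by an affine function, agrees with a network of four rectifier units outside an arbitrarily small fraction of $Q$. It suffices to count terms of these two kinds.

*The class $A_d$.* If $d$ is odd, apply Lemma 5 to $x_1,\dots,x_d$ with $\eta=1/2$, and use the classifier $F$. If $d$ is even, apply it to $x_1,\dots,x_{d-1}$, and use the classifier $x_dF$. In both cases there are $O(L^\kappa\ln L)$ terms.

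*Dimensions three and four.* Here $k=3$. For positive $a_1,a_2,a_3$, direct evaluation gives $\Phi(\mathbf a)=-4$ if they satisfy the strict triangle inequalities, $-2$ if one is the sum of the other two, and $0$ otherwise. Hence $\varphi\le0$ everywhere, and $\varphi=-4$ on $[-\frac14,\frac14]^2$. The function

$$
F(\mathbf x)=-\sum_{\boldsymbol\lambda\in\frac12\mathbb Z^2\cap[-3L,3L]^2}\Phi(e^{\lambda_1}x_1,e^{\lambda_2}x_2,x_3)
$$

therefore has the sign of $x_1x_2x_3$ whenever $\|\mathbf u(\mathbf x)\|_\infty\le2L$. The classifiers $F$ for $d=3$ and $x_4F$ for $d=4$ have $O(L^2)$ terms.

*An arbitrary PWL boundary.* Up to a null set, $A\cap Q$ is a finite union of simplices with disjoint interiors. Let $h_0,\dots,h_d$ be the barycentric coordinates of one of them. They sum to one, so $\prod_i(1-\operatorname{sgn}h_i)=0$. Almost everywhere, the indicator of the simplex is thus

$$
2^{-d-1}\Big(\prod_{i=0}^d(1+\operatorname{sgn}h_i)+(-1)^d\prod_{i=0}^d(1-\operatorname{sgn}h_i)\Big).
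$$

The product of all $d+1$ signs cancels in this expression. Consequently $2\cdot\mathbf 1_A-1$ is, almost everywhere on $Q$, a fixed linear combination of products of at most $d$ signs.

Append the factor $\operatorname{sgn}1$ to each product of even length. Every product then has an odd length $k$ with $k-1\le2\lfloor d/2\rfloor$. Apply Lemma 5 to each of them, with a small constant $\eta$ and with $\epsilon$ divided by a suitable constant. The resulting function differs from $2\cdot\mathbf 1_A-1$ by less than one outside a fraction $\epsilon/2$ of $Q$, and (5) turns it into a rectifier network of error at most $\epsilon$.

Together with Theorem 3, these constructions give the following result.

**Theorem 6.** *Let $L=\ln(1/\epsilon)$.*

*(a) For $d=3,4$, we have $N(A_d,\epsilon)=\Theta(L^2)$.*

*(b) For every $d\ge3$, we have $N(A_d,\epsilon)=\Omega(L^\kappa)$ and $N(A_d,\epsilon)=O(L^\kappa\ln L)$.*

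*(c) Every class $A\subset\mathbb R^d$ with a PWL boundary satisfies $N(A,\epsilon)=O(L^{2\lfloor d/2\rfloor}\ln L)$.*

*In particular, for odd $d\ge 3$, the largest exponent of $L$ over all PWL boundaries in $\mathbb R^d$ is exactly $d-1$.*

## 6. Two Dimensional Space

The class $A_2$ is represented exactly by $|x_1+x_2|-|x_1-x_2|$. A point where three boundary lines meet is also cheap, because

$$
\operatorname{sgn}\big(x_1x_2(x_1+x_2)\big)=\operatorname{sgn}x_1+\operatorname{sgn}x_2-\operatorname{sgn}(x_1+x_2).
$$

This representation has jumps across the lines. We show that a small network must have such jumps at every triple point, and that the jumps demanded by different triple points can be incompatible.

Let $Q=[-1,12]^2$, $P=\{0,\dots,11\}^2$ and $A_*=\{H>0\}$, where

$$
H(\mathbf x)=\prod_{i=0}^{11}(x_1-i)(x_2-i)\ \prod_{i=0}^{22}(x_1+x_2-i)\ \prod_{i=-6}^{4}\big(x_1-x_2-2i-\tfrac32\big).
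$$

The boundary consists of 58 lines. We call the first 47 of them *grid lines*. Each of the 144 points of $P$ lies on three grid lines. For $\mathbf p\in P$ and $\|\mathbf z\|\le1/3$,

$$
\operatorname{sgn}H(\mathbf p+\mathbf z)=\tau_{\mathbf p}\operatorname{sgn}\big(z_1z_2(z_1+z_2)\big),\qquad\tau_{\mathbf p}\in\{\pm1\}. \tag{6}
$$

**Lemma 7.** *Assign an affine function $J_\ell$ to each grid line $\ell$. At most 287 pairs $(\mathbf p,\ell)$ with $\mathbf p\in P\cap\ell$ satisfy $\tau_{\mathbf p}J_\ell(\mathbf p)>0$.*

**Proof:** Exactly $44-2p_1-2p_2$ of the first 47 factors of $H$ are negative at $\mathbf p$. This number is even, so $\tau_{\mathbf p}$ is the sign of the last product. It changes at every second point along a horizontal or vertical grid line, and at every point along a diagonal one.

Since $\operatorname{sgn}J_\ell$ is monotone along $\ell$, the sum $\sum_{\mathbf p\in P\cap\ell}\tau_{\mathbf p}\operatorname{sgn}J_\ell(\mathbf p)$ is a difference of two sums of consecutive values of $\tau$. It is at most 4 for each of the 24 horizontal and vertical lines, and at most 2 for each of the 23 diagonals. The number of pairs is therefore at most

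$$
\frac12\sum_{(\mathbf p,\ell)}\big(1+\tau_{\mathbf p}\operatorname{sgn}J_\ell(\mathbf p)\big)\le\frac{432+96+46}{2}=287.\qquad∎
$$

**Theorem 8.** *With respect to $A_*$, every $f\in\mathcal{SHL}(2,m)$ misclassifies a subset of $Q$ of area at least $\frac1{16}10^{-3\cdot4^{144m+1}}$. Hence $N(A_*,\epsilon)=\Omega(\ln\ln(1/\epsilon))$.*

**Proof:** Write $f$ in the form (1), with $g_j(\mathbf x)=\mathbf w_j^T\mathbf x+b_j$. We absorb constant units into $h$ and normalise $\|\mathbf w_j\|=1$.

*Choice of scale.* Let $r_i=10^{-3\cdot4^i}$. One of the intervals $(r_{i+1},r_i]$ with $0\le i\le144m$ contains none of the numbers $|g_j(\mathbf p)|$, $\mathbf p\in P$. Let $r=r_i$ for this interval. Then unit $j$ is either *near* $\mathbf p$, meaning $|g_j(\mathbf p)|\le r^4$, or satisfies $|g_j(\mathbf p)|>r$. Suppose that the misclassified area is less than $r^4/16$. We will contradict Lemma 7.

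*The jumps.* Two grid lines contain only one point $\mathbf p$ of $P$. For these, let $J_\ell$ be the constant $\tau_{\mathbf p}$.

Let $\ell$ be any other grid line, with unit direction $\mathbf v$. Choose its unit normal $\mathbf n$ so that $z_1z_2(z_1+z_2)>0$ at $\mathbf z=\mathbf v+\eta\mathbf n$ for small $\eta>0$. Let $C_\ell$ be the set of units that are near at least two points of $P\cap\ell$, and put

$$
J_\ell=\sum_{j\in C_\ell}c_j\operatorname{sgn}(\mathbf w_j^T\mathbf n)\,g_j.
$$

Distinct points of $P$ are at distance between 1 and 16. This has two consequences.

- If $j\in C_\ell$, then $|\mathbf w_j^T\mathbf v|\le2r^4$ and so $|\mathbf w_j^T\mathbf n|\ge1/2$. Also $|g_j|\le33r^4<r$ on $P\cap\ell$, so $j$ is near every point of $P\cap\ell$.
- If $j\notin C_\ell$ is near some $\mathbf p\in P\cap\ell$, then $|\mathbf w_j^T\mathbf v|\ge(r-r^4)/16\ge r/17$.

*The odd part at a triple point.* Fix $\mathbf p\in P\cap\ell$, and let

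$$
o(\mathbf z)=\tfrac12\big(f(\mathbf p+\mathbf z)-f(\mathbf p-\mathbf z)\big).
$$

For $\|\mathbf z\|\le r$, the function $h$ and the units not near $\mathbf p$ contribute a linear function $\mathbf q^T\mathbf z$ to $o$. The vector $\mathbf q$ depends on $\mathbf p$ but not on $\ell$. A unit near $\mathbf p$ contributes $c_j\operatorname{sgn}(\mathbf w_j^T\mathbf z)\,g_j(\mathbf p)$, provided that $|\mathbf w_j^T\mathbf z|>r^4$.

Consider the four rectangles of points $\mathbf z=t\mathbf v+\eta\mathbf n$ with

$$
t\in[r/8,r/4]\cup[r/2,3r/4],\qquad r^3\le|\eta|\le2r^3.
$$

Recall that $r\le10^{-3}$. For $j\in C_\ell$ we have $|\mathbf w_j^T\mathbf z|\ge r^3/2-2r^4>r^4$, and the sign of $\mathbf w_j^T\mathbf z$ is that of $\eta\,\mathbf w_j^T\mathbf n$. For the other units near $\mathbf p$ we have $|\mathbf w_j^T\mathbf z|\ge r^2/136-2r^3>r^4$, and the sign is that of $\mathbf w_j^T\mathbf v$. Hence there is a constant $K$ such that, on all four rectangles,

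$$
o(\mathbf z)=\mathbf q^T\mathbf z+K+\operatorname{sgn}(\eta)J_\ell(\mathbf p). \tag{7}
$$

*The signs of the jumps.* Each rectangle has area at least $r^4/8$. It therefore contains a point $\mathbf z$ for which both $\mathbf p+\mathbf z$ and $\mathbf p-\mathbf z$ are classified correctly. By (6), such a point satisfies $\tau_{\mathbf p}\operatorname{sgn}(\eta)\,o(\mathbf z)>0$.

Take two such points, $(t_+,\eta_+)$ with $\eta_+>0$ and $(t_-,\eta_-)$ with $\eta_-<0$. Choose $t_+$ and $t_-$ in different intervals, in the order that makes

$$
\tau_{\mathbf p}(t_+-t_-)\,\mathbf q^T\mathbf v\le-\frac r4|\mathbf q^T\mathbf v|.
$$

Adding the inequalities for the two points and using (7), we obtain

$$
2\tau_{\mathbf p}J_\ell(\mathbf p)>\frac r4|\mathbf q^T\mathbf v|-4r^3\|\mathbf q\|.
$$

Thus $\tau_{\mathbf p}J_\ell(\mathbf p)>0$ whenever $|\mathbf q^T\mathbf v|\ge\|\mathbf q\|/3$. The three grid lines through $\mathbf p$ make angles of at least $\pi/4$ with each other, and $\sin(\pi/8)>1/3$. So this condition holds for at least two of them. This gives at least 288 pairs with $\tau_{\mathbf p}J_\ell(\mathbf p)>0$, contradicting Lemma 7.

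The misclassified area is therefore at least $r^4/16\ge r_{144m+1}/16$. ∎

**Corollary 9.** *There is a constant $n_0$ with the following property. For every $m$, some simple polygon $\Omega\subset Q$ with at most $n_0$ edges satisfies $N(\Omega,\epsilon)>m$ for all sufficiently small $\epsilon\ge0$.*

**Proof:** The set $A_*\cap Q$ is a union of finitely many convex cells. Shrink them slightly to obtain disjoint closed convex polygons in the interior of $Q$. Triangulate the space between these polygons without adding vertices, and select triangulation edges that join the polygons in a tree. A thin polygonal neighbourhood of the resulting set is a simple polygon $\Omega$ whose number of edges is bounded by an absolute constant.

The area of the symmetric difference of $\Omega$ and $A_*\cap Q$ can be made less than half the bound in Theorem 8. Every $f\in\mathcal{SHL}(2,m)$ then misclassifies, with respect to $\Omega$, an area of at least half that bound. ∎

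## 7. Advantages of a Second Hidden Layer

For $\delta>0$, a first hidden layer of $2d$ units provides

$$
S=\frac1\delta\sum_{i=1}^d\big(\max(0,\delta-x_i)-\max(0,-x_i)\big).
$$

Outside a fraction $d\delta/2$ of $[-1,1]^d$, this is the number of negative coordinates. A second hidden layer of $d$ units then provides

$$
1-2\max(0,S)+4\sum_{j=1}^{d-1}(-1)^{j+1}\max(0,S-j),
$$

which equals $(-1)^S$ for $S=0,\dots,d$. Hence $3d$ units in two hidden layers approximate $A_d$ to every positive error.

By Theorem 3, the ratio between the two network sizes is unbounded in every fixed dimension $d\ge3$. It can also be exponential in $d$: for $\epsilon=e^{-d^2}$ and large $d$, Theorem 3 and Stirling's formula give $N(A_d,\epsilon)\ge3^d$.

For $d=3$ the deeper network can be exact. The function $\mu(a,b)=|a+b|-|a-b|$ has the sign of $ab$. Thus $\mu(\mu(x_1,x_2),x_3)$ represents $A_3$ with ten units in two hidden layers, while one hidden layer needs $\Theta(\ln^2(1/\epsilon))$ units.

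In the plane, Zanotti (2025, Theorem 1.1) proved that every continuous PWL function with $p$ pieces is computed by two hidden layers with $O(p)$ units. The interior of a simple $n$-gon is the positive set of such a function with $p=O(n)$. To see this, take the barycentric subdivision of a triangulation, assign the value one to its interior vertices and zero to its boundary vertices, interpolate linearly, and extend by zero. Hence the polygons of Corollary 9 are all represented exactly by two hidden layers with a bounded number of units.

## 8. Concluding Remarks

Boundary resolution gives a lower bound on the size of a single hidden layer classifier, but it does not determine that size. At fixed resolution, the bound can be improved by a power of $\log(1/\epsilon)$ in every dimension $d\ge3$, and never by more than a polylogarithmic factor. In odd dimensions the largest power is exactly $d-1$.

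Two gaps remain. For $d\ge5$, we do not know whether the factor $\ln\ln(1/\epsilon)$ in Theorem 6(b) is necessary. In even dimensions, we have determined the exponent for $A_d$, but have only placed the worst exponent over all PWL boundaries between $d-2$ and $d$. In particular, we do not claim that the planar bound of Theorem 8 is tight.
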